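# Optimal Accuracy and Recovery Time of Active-Passive Networked Multiagent Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— In an active-passive multiagent system, only some agents sense exogenous inputs, yet all must reach the average of these inputs. This paper studies how well this can be done when every exchanged signal is corrupted. We consider discrete-time agents on a connected, undirected graph. They share a clock, read their sensed inputs exactly, freely assign their own states, and exchange only these states. The link uncertainties are arbitrary for a finite time and afterwards obey known, symmetric bounds. For a sufficiently large input range $R$, we find in closed form the infimum of the ultimate error over all deterministic causal filters. With a common link bound $\delta$, it is $(1-2^{-D})\delta$, where $D$ is the largest distance to the set of agents that sense every input. We then show that, at any fixed error level above the largest link bound, the overlap of the sensing sets decides the optimal recovery time. This time is bounded if one agent senses every input, is $\Theta(\log R)$ if two inputs have no common observer, and is otherwise unbounded but $O(\sqrt{\log R})$. For three inputs, finding its order in the last case is equivalent to the corners coloring problem of additive combinatorics. One architecture gives all the upper bounds and also tracks slowly varying inputs.

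## I. Introduction

Dynamic consensus filters allow a network to follow the average of signals that are measured at different places [1]. Active-passive multiagent systems [2, 3] cover the common situation in which an agent may sense several inputs or none, and an input may be sensed by several agents. Cameras watching a group of people are an example. The filter in [3] has the further advantage that agents exchange only their states, so the estimate of an agent is also its only message.

Arabi, Panagou, and Yucelen [4] ask how information exchange uncertainties affect such systems. Their adaptive architecture gives ultimate boundedness and recovers the nominal performance under constant uncertainties. It assumes that an agent and all its neighbors see the same corrupted state, and that auxiliary estimates are exchanged without error. Consensus over noisy links has also been analyzed for particular protocols, under stochastic [5, 6] and bounded [7] errors. These studies leave two questions open when no clean channel exists. How small can any filter make the error? How quickly can any filter recover after an attack?

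In this paper, we address both questions under the assumptions of Section III. Theorem 1 gives the optimal ultimate error for every connected graph, every sensing pattern, and all symmetric link bounds, once the input range is large enough. This error never exceeds the largest link bound, however large the network is. Theorem 2 divides all sensing patterns into three classes by their optimal recovery time at error levels above the largest link bound. Time of order $\log R$, which corresponds to exponential convergence, is optimal exactly when two inputs have no common observer. To our knowledge, neither result was known.

We borrow several ideas. Signaling through a controlled state goes back to Witsenhausen [8]. Shifting and splicing of runs are classical lower bound techniques in distributed computing [9, 10]. Local checking followed by a global reset comes from self-stabilization [11], and the cost of local checking is studied in [12]. Chandra, Furst, and Lipton [13] related corners to testing a sum with overlapping views. Our sum tests adapt their argument, Behrend's construction [14], and the treatment of carries in [15, 16]. We claim no new bound on corners.

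## II. Mathematical Preliminaries

We write $[n]=\{1,\ldots,n\}$ and $z^+=\max(z,0)$. The fractional part of $z$ is $\mathrm{frac}(z)$, the $h$th unit vector is $\mathrm{e}_h$, and $\|\cdot\|$ is the maximum norm. Throughout, $\mathfrak G$ is a connected, undirected graph on $N\ge2$ nodes, and $i\sim j$ means that $i$ and $j$ are neighbors. A single node counts as a path with no links.

A *corner* in $\mathbb Z^k$ is a set $\{z,z+d\mathrm e_1,\ldots,z+d\mathrm e_k\}$ with $d\ne0$. Let $\chi_k(n)$ be the least number of colors in a coloring of $[n]^k$ with no monochromatic corner. This number is nondecreasing in $n$, and $\chi_1(n)=n$. Using a separate palette on each block gives

$$\chi_k(pn)\le p^k\chi_k(n),\qquad p=1,2,\ldots \tag{1}$$

**Lemma 1** ([17, 18]). *(i) For each $k$, $\chi_k(n)\to\infty$ as $n\to\infty$. (ii) $\log\chi_2(n)=\Omega((\log n)^{1/600})$.*

Part (i) is a case of Gallai's theorem [17]. By [18, Theorem 1.1], there is an absolute constant $\kappa>0$ such that corner-free subsets of $G\times G$ have density at most $\exp(-\kappa(\log|G|)^{1/600})$ for every finite abelian group $G$. Applying this to the largest color class with $G=\mathbb Z/4n\mathbb Z$ gives (ii).

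## III. Active-Passive Multiagent Systems with Uncertain Links

Consider agents with known dynamics and corrupted measurements

$$x_i(t+1)=ax_i(t)+u_i(t),\qquad y_{ij}(t)=x_j(t)+\Delta_{ij}(t),\quad j\sim i, \tag{2}$$

where $x_i(t),u_i(t)\in\mathbb R$ and $t=0,1,\ldots$ The exogenous inputs form a vector $c(t)\in[-R,R]^m$. Agent $i$ senses the inputs with labels in $S_i\subseteq[m]$. It is *active* if $S_i\neq\emptyset$ and *passive* otherwise. Every input is sensed by some agent. The objective is to drive all states to

$$\epsilon(c)\triangleq\sum_{h=1}^m w_hc_h,\qquad w_h>0,\qquad \sum_{h=1}^m w_h=1. \tag{3}$$

For fixed sensing gains, this includes the average used in [4]. Each link has a bound $\delta_{ij}=\delta_{ji}>0$. We denote the smallest and largest link bounds by $\underline\delta$ and $\overline\delta$, and the smallest weight by $\underline w$.

**Assumption 1.** *At time $t$, agent $i$ knows $t$ and the present and past values of $x_i$, of $c_h$ for $h\in S_i$, and of $y_{ij}$ for $j\sim i$. Its control input is unconstrained.*

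A *filter* consists of initial states and deterministic rules that choose each $x_i(t+1)$ from this information. The rules may be nonlinear, adaptive, or discontinuous. They may depend on the graph, the sensing sets, the weights, the link bounds, and $R$. A *run* is the resulting trajectory for given inputs and uncertainties. It is *admissible from $t_0$* if $|\Delta_{ij}(t)|\le\delta_{ij}$ on all links for all $t\ge t_0$.

**Definition 1.** *Consider the runs with a constant input $c\in[-R,R]^m$ that are admissible from some time $t_0$. A filter has ultimate bound $E$ if, in each such run,*

$$\limsup_{t\to\infty}\ \max_i|x_i(t)-\epsilon(c)|\le E.$$

*It has recovery time $T$ at level $E$ if, in each such run, $\max_i|x_i(t)-\epsilon(c)|\le E$ for all $t\ge t_0+T$. The least such $T$ over all filters is denoted by $T^*(R,E)$.*

**Remark 1.** *The interval before $t_0$ models a fault or an attack whose end is not announced. Unlike in [4], an agent knows its own state, but the uncertainty may differ between receivers and no clean signal is exchanged. Neither model contains the other.*

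Our lower bounds need only attacks that replay signals from other runs.

**Lemma 2.** *Fix a filter and an input $c^*$. For each agent $i$, let $\mathcal R_i$ be a run whose constant input agrees with $c^*$ on $S_i$. Then there is a run with input $c^*$ in which every agent $i$ has the same received signals and states as in $\mathcal R_i$.*

*Proof.* Set $\Delta_{ij}(t)=y_{ij}^{\mathcal R_i}(t)-x_j^{\mathcal R_j}(t)$. By induction on $t$, agent $i$ has the same information as in $\mathcal R_i$ and therefore chooses the same next state. ∎

We call this the *spliced run*.

## IV. Optimal Accuracy and Control Architecture

For $E\ge0$, let $\mathfrak G_E$ be the graph that keeps all nodes and only the links with $\delta_{ij}\le E$. A *core* at level $E$ is a component of $\mathfrak G_E$ whose agents together sense every input. Let $B_r$ be the least level at which agent $r$ belongs to a core.

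For a path $\pi$ whose links have bounds $\delta_1,\ldots,\delta_n$ in order, define

$$\Lambda(\pi)\triangleq\max_{k_1<\cdots<k_p}\Big(\frac{\delta_{k_1}}2+\frac{\delta_{k_2}}4+\cdots+\frac{\delta_{k_p}}{2^p}\Big), \tag{4}$$

where the maximum is over all subsequences and the empty subsequence gives zero. We show that the optimal ultimate error is

$$E^*\triangleq\max_i\ \min_{r,\ \pi:r\to i}\ \max\{B_r,\Lambda(\pi)\}. \tag{5}$$

Taking $r=i$ shows that $E^*\le\overline\delta$.

The powers of two have the following origin. An agent that knows the average to within $\rho$ can move its state by only $E-\rho$ without risking an error above $E$. Over a link with bound $\delta$, its neighbor inherits the uncertainty $\rho$ and loses a further $(\delta-E+\rho)^+$. Accordingly, define

$$g_{ij}(\rho)\triangleq\max\{\rho,\ 2\rho+\delta_{ij}-E\}.$$

The *value* of a path is obtained by applying these maps along it, starting from zero. Let $\rho_i(E)$ be the least value of a path from a core agent to $i$. If there is no core, let $\rho_i(E)=\infty$.

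**Lemma 3.** *Fix $E\ge0$ and write $\rho_i=\rho_i(E)$.*

*(i) On every link, $\rho_i\le g_{ij}(\rho_j)$.*

*(ii) If a core exists, there is a spanning forest, rooted at the core agents, in which $\rho_i=g_{ij}(\rho_j)$ whenever $j$ is the parent of $i$.*

*(iii) $\max_i\rho_i\le E$ if and only if $E\ge E^*$.*

*Proof.* Each $g_{ij}$ is nondecreasing and satisfies $g_{ij}(\rho)\ge\rho$. Hence, deleting a cycle from a walk cannot increase its value, which gives (i).

For (ii), grow a set $W$ from the core agents as in Dijkstra's algorithm. Choose a link with $j\in W$ and $i\notin W$ that minimizes $g_{ij}(\rho_j)$, and add $i$ with parent $j$. Every path from a core agent to $i$ leaves $W$, so its value is at least this minimum. Equality follows from (i).

For (iii), induction on the length shows that the value of a path $\pi$ is

$$\max_{k_1<\cdots<k_p}\ \sum_{l=1}^p2^{p-l}(\delta_{k_l}-E).$$

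Since $\sum_{l=1}^p2^{p-l}=2^p-1$, this is at most $E$ exactly when $\Lambda(\pi)\le E$. Moreover, $r$ is a core agent exactly when $B_r\le E$. ∎

We now construct the architecture. Given $E>E^*$, choose $E_0\in[E^*,E)$ and use the cores, the numbers $\rho_i\le E_0$, and the forest at level $E_0$. The links of $\mathfrak G_{E_0}$ inside a core are *core links*. Let

$$\eta\triangleq\frac{E-E_0}{m+2N+3},\qquad b\triangleq E_0+\eta,\qquad s_i\triangleq b-\rho_i .$$

Thus, $s_i=b$ for core agents and $\delta_{ij}<b$ on core links. Quantize the inputs by

$$n_h\triangleq\Big\lfloor\frac{w_h(c_h+R)}{\eta}\Big\rfloor,\qquad \Sigma\triangleq\sum_hn_h,\qquad M\triangleq\Big\lfloor\frac{2R}\eta\Big\rfloor,$$

and let $\theta(\tau)\triangleq\eta\tau-R$. Then $0\le\Sigma\le M$ and $|\theta(\Sigma)-\epsilon(c)|\le m\eta$.

Fix an integer $P>2\overline\delta/\eta$. For $\tau\in\mathbb Z$ and $s\ge0$, define the word $X_s(\tau)\in\mathbb R^P$ whose $p$th entry is $\theta(\tau)+s$ if $p\equiv\tau\pmod P$ and $\theta(\tau)-s$ otherwise.

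**Lemma 4.** *Let $\delta\le\overline\delta$ and $\tau\ne\tau'$. If $\|X_s(\tau)-X_s(\tau')\|\le2\delta$, then $\eta|\tau-\tau'|\le2(\delta-s)$.*

*Proof.* Let $\tau>\tau'$. If $\tau\equiv\tau'\pmod P$, all entries differ by at least $P\eta>2\delta$, which is excluded. Otherwise, the entries with $p\equiv\tau$ differ by $\eta(\tau-\tau')+2s$. ∎

A *sum test* of depth $q$ assigns to each $\tau\in\{0,\ldots,M\}$ a binary decision tree of depth at most $q$ that decides whether $\Sigma=\tau$. Each query may depend only on the $n_h$ in a set of labels, called its *scope*, that a single agent of the core senses. Reading all binary digits gives a test of depth $m\lceil\log_2(M+1)\rceil$ for every core.

Each agent keeps an integer register $\tau_i$, restricted to $\{0,\ldots,M\}$ for core agents. A core answers a query in $N$ steps as follows. Agents that sense its scope start with the answer, and the others start with zero. An agent takes the state $\theta(\tau_i)+b$ if its bit is one and $\theta(\tau_i)-b$ otherwise. It sets its bit to one on receiving a value above $\theta(\tau_i)$ over a core link. If the registers of the core agree, all its agents obtain the correct answer, because $\delta_{ij}<b$.

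Time is divided into frames. At the instant preceding each frame, the agents sample their inputs and clear a local flag. A frame has five phases, and an agent with no task in a phase holds the state $\theta(\tau_i)$.

1. *Announce* ($P$ steps). Agent $i$ moves through the entries of $X_{s_i}(\tau_i)$. A core agent raises its flag if a word received over a core link is farther than $\delta_{ij}$ from its own word. A noncore agent with parent $j$ finds all integers $\tau$ for which $X_{s_j}(\tau)$ is within $\delta_{ij}$ of the word received from $j$. If there are any, it sets its register to the midpoint of the smallest and largest, rounded down.
2. *Update.* Each core queries the residues of all $n_h$ modulo $2m+1$. Each core agent changes its register by at most $m$ to make it congruent to the sum of the reported residues, and then clips it to $[0,M]$.
3. *Test.* Each core runs its sum test, padded to $q$ queries. An agent raises its flag if the test rejects its register.
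4. *Alarm* ($N$ steps). Flagged agents take the state $R+3b$. A core agent raises its flag on receiving a value above $R+b$ over a core link.
5. *Reload* ($N$ steps for each $h$). A flagged agent starts with $z=n_h$ if it senses input $h$ and with $z=0$ otherwise. It takes the state $2bz$, recovers the integers sent over its core links by rounding, and replaces $z$ by the largest integer that it has seen for this input. At the end, it sets its register to the sum of the $m$ results.

The frame length is

$$F=P+N\big(q+m\lceil\log_2(2m+1)\rceil+m+1\big). \tag{6}$$

**Proposition 1.** *Consider a run of this architecture that is admissible from $t_0$ and satisfies $\|c(t+1)-c(t)\|\le\eta/F$ for $t\ge t_0$. Whatever the registers are at $t_0$,*

$$|x_i(t)-\epsilon(c(t))|\le E\qquad\text{for all } i \text{ and all } t\ge t_0+(N+1)F .$$

*Proof.* Number the frames sampled at or after $t_0$ by $k=0,1,\ldots$, and let $\Sigma_k$ and $\epsilon_k$ be the sampled values.

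Consider a core during frame 0. If its registers disagree, they disagree across a core link. Since $b>\delta_{ij}$, Lemma 4 shows that the two words are more than $2\delta_{ij}$ apart, so a flag is raised. If the registers agree, all queries are answered correctly and the registers still agree after the update. The test then raises a flag unless their value is $\Sigma_0$.

In the alarm phase, an unflagged core agent is received below $R+b$ and a flagged one above $R+b$. Hence, any flag reaches the whole core, which then reloads $\Sigma_0$. In all cases, frame 0 ends with every core register equal to $\Sigma_0$.

Each $n_h$ changes by at most one between samples, so $|\Sigma_k-\Sigma_{k-1}|\le m$. By induction, in every frame $k\ge1$ the update changes the core registers from $\Sigma_{k-1}$ to $\Sigma_k$, and no flag is raised.

We claim that an agent at depth $\ell$ in the forest satisfies

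$$|\theta(\tau_i)-\epsilon_k|\le\rho_i+(m+1+2\ell)\eta \tag{7}$$

throughout every frame $k\ge\ell+1$. We have just proved this for $\ell=0$. Let $\ell\ge1$, let $j$ be the parent of $i$, and consider a frame $k\ge\ell$. The set found by $i$ in the first phase contains the announced register $\tau_j$. By Lemmas 4 and 3(ii), the new register satisfies

$$|\theta(\tau_i)-\theta(\tau_j)|\le(\delta_{ij}-s_j)^++\eta\le\rho_i-\rho_j+\eta .$$

It is kept until the end of the first phase of frame $k+1$, and $|\epsilon_{k+1}-\epsilon_k|\le\eta$. This proves (7).

Finally, the state is within $s_i$ of $\theta(\tau_i)$, and the average moves by at most $\eta$ during a frame. The error is therefore at most $E_0+(m+3+2\ell)\eta\le E$. Since $\ell\le N-1$, this holds from frame $N$ on, and that frame starts no later than $t_0+(N+1)F$. ∎

**Theorem 1.** *Consider the active-passive multiagent system (2) on a connected, undirected graph under Assumption 1, and let $E^*$ be given by (5).*

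*(i) For every $E>E^*$ and every $R$, the above architecture has ultimate bound $E$. Its recovery time at level $E$ is $O(\log R)$ as $R\to\infty$.*

*(ii) If $R\ge4NE^*/\underline w$, no filter has an ultimate bound smaller than $E^*$.*

*Proof.* Part (i) follows from Proposition 1 with the test that reads all digits.

For (ii), suppose that such a filter exists, and choose $E$ strictly between its ultimate bound and $E^*$. In every run of Definition 1, all errors are then eventually at most $E$. Let $\rho_i=\min\{\rho_i(E),2E\}$. By Lemma 3, $\max_i\rho_i>E$ and

$$\rho_i-\rho_j\le\delta_{ij}-E+\rho_j\qquad\text{whenever } i\sim j \text{ and }\rho_i>\rho_j. \tag{8}$$

For a constant input $c$, define the *reference run* by letting $y_{ij}(t)$ be the point of $[x_j(t)-\delta_{ij},x_j(t)+\delta_{ij}]$ nearest to $\epsilon(c)$. It is admissible from time zero. Denote its states by $x_i^c(t)$.

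Let $0=\lambda_0<\cdots<\lambda_p$ list zero and the values of the $\rho_i$, so that $p\le N$. We prove by induction on $k$ that, for all $i$ and all $\|c\|\le R-4kE/\underline w$,

$$|x_i^c(t)-\epsilon(c)|\le E-\min\{\rho_i,\lambda_k\}\qquad\text{for all large } t. \tag{9}$$

This suffices, because for $k=p$ and $c=0$ the right side is negative for some $i$.

The case $k=0$ holds by the choice of $E$. Assume (9) for some $k<p$, and set

$$v_i=\min\{\rho_i,\lambda_{k+1}\},\qquad \sigma_{ij}=E-\min\{\rho_i,\rho_j,\lambda_k\}.$$

Call the components formed by the links with $\delta_{ij}<\sigma_{ij}$ *clusters*. If $i\sim j$ and $v_i>v_j$, then $\rho_j\le\lambda_k$ and $\sigma_{ij}=E-\rho_j$, so (8) gives $v_i-v_j+\sigma_{ij}\le\delta_{ij}$. It follows that $v$ has a constant value $v_K$ on each cluster $K$, and that

$$|v_i-v_j|+\sigma_{ij}\le\delta_{ij}\qquad\text{on every link between different clusters.} \tag{10}$$

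Since $\sigma_{ij}\le E$, a cluster that senses every input lies in a core at level $E$ and has $v_K=0$. Thus, if $v_K>0$, there is an input $h$ that no agent of $K$ senses, and we set $\gamma_K=(v_K/w_h)\mathrm e_h$. If $v_K=0$, we set $\gamma_K=0$. In both cases, $\epsilon(\gamma_K)=v_K$ and $\|\gamma_K\|\le2E/\underline w$.

Now fix an input with $\|c\|\le R-4(k+1)E/\underline w$, a cluster $K_0$, and a sign $\varsigma\in\{-1,1\}$. Define

$$c^*=c+\varsigma\gamma_{K_0},\qquad c^K=c^*-\varsigma\gamma_K .$$

Then $c^{K_0}=c$, the induction hypothesis applies to every $c^K$, and $c^K$ agrees with $c^*$ on the inputs sensed in $K$. Use Lemma 2 with true input $c^*$, giving the agents of each cluster $K$ the reference run of $c^K$.

Inside a cluster, the uncertainties are those of a reference run and obey their bounds. Consider a link with $i\in K$ and $j\in K'\ne K$. By (9) and (10), eventually $|x_j^{c^K}(t)-\epsilon(c^K)|\le\sigma_{ij}\le\delta_{ij}$. Hence, the signal replayed to $i$ is eventually exactly $\epsilon(c^K)$. The actual state of $j$ is $x_j^{c^{K'}}(t)$, so for all large $t$,

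$$|\Delta_{ij}(t)|\le|\epsilon(c^K)-\epsilon(c^{K'})|+|x_j^{c^{K'}}(t)-\epsilon(c^{K'})|\le|v_i-v_j|+\sigma_{ij}\le\delta_{ij}.$$

The spliced run is therefore admissible from some time. Its true average is $\epsilon(c)+\varsigma v_{K_0}$, so every $i\in K_0$ eventually satisfies

$$|x_i^c(t)-\epsilon(c)-\varsigma v_i|\le E .$$

The trajectory $x_i^c$ does not depend on $\varsigma$. Using both signs gives $|x_i^c(t)-\epsilon(c)|\le E-v_i$ for all large $t$. Since $K_0$ was arbitrary, this is (9) for $k+1$. ∎

The formula is simplest when all links are alike.

**Corollary 1.** *Consider the system of Theorem 1 with $\delta_{ij}=\delta$ on all links. Let $D$ be the largest distance from an agent to the set of agents that sense every input, with $D=\infty$ if this set is empty. Then*

$$E^*=(1-2^{-D})\,\delta .$$

*Proof.* We have $B_r=0$ if $r$ senses every input and $B_r=\delta$ otherwise. A path with $n$ links has $\Lambda=(1-2^{-n})\delta$. ∎

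## V. Optimal Recovery Time

Call a set of inputs *jointly sensed* if it is contained in some $S_i$. We first show that any set that is not jointly sensed delays recovery.

**Lemma 5.** *Suppose that some $k+1\ge2$ inputs are not jointly sensed. Let $E>0$ and $n=\lfloor\underline wR/(3kE)\rfloor\ge1$. Every filter with recovery time $T$ at level $E$ satisfies*

$$\lceil E/\underline\delta\rceil^{NT}\ge\chi_k(n). \tag{11}$$

*Proof.* Label these inputs $1,\ldots,k+1$. For $z\in[n]^k$, define $c(z)\in[-R,R]^m$ by

$$c_h(z)=\frac{3Ez_h}{w_h}\quad(h\le k),\qquad c_{k+1}(z)=-\frac{3E}{w_{k+1}}\sum_{h=1}^kz_h,$$

with all other inputs zero. Then $\epsilon(c(z))=0$.

Divide $[-E,E]$ into $\lceil E/\underline\delta\rceil$ equal intervals. Consider the run with input $c(z)$ in which a state in $[-E,E]$ is received as the midpoint of its interval, and any other state is received exactly. This run is admissible from time zero, so its states lie in $[-E,E]$ for $t\ge T$. Color $z$ by the $NT$ midpoints that occur at times $T,\ldots,2T-1$.

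If (11) fails, there is a monochromatic corner $z,z+d\mathrm e_1,\ldots,z+d\mathrm e_k$. Let

$$c^*=c(z)-\frac{3Ed}{w_{k+1}}\mathrm e_{k+1}.$$

This vector differs from $c(z)$ only in input $k+1$, and from $c(z+d\mathrm e_h)$ only in input $h$. In particular, it lies in $[-R,R]^m$. Every agent misses one of the inputs $1,\ldots,k+1$, so one of these $k+1$ runs agrees with $c^*$ on its sensing set. Splice the runs accordingly.

Since the colors agree, at times $T,\ldots,2T-1$ every agent receives the midpoint belonging to the actual state of its neighbor. The uncertainties are then at most $\underline\delta$. Set them to zero from time $2T$ on, which does not change $x(2T)$. The resulting run is admissible from $T$, so $|x_i(2T)-\epsilon(c^*)|\le E$. However, $|x_i(2T)|\le E$ and $|\epsilon(c^*)|=3E|d|\ge3E$, a contradiction. ∎

In the other direction, overlapping sensing sets shorten the sum test.

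**Lemma 6.** *Let $m\ge2$ be fixed, and let the whole network be one core.*

*(i) If every two inputs are jointly sensed, there is a sum test of depth $O(\sqrt{\log M})$.*

*(ii) If every $m-1$ inputs are jointly sensed, there is a sum test of depth $m\lceil\log_2\chi_{m-1}(mM+1)\rceil$.*

*Proof.* (i) Let $L=\lceil\sqrt{\log_2(M+1)}\rceil$ and $Q=2^L$, so that $n_h<Q^L$. Let $\nu_h\in\mathbb Z^L$ be the vector of base-$Q$ digits of $n_h$, indexed from zero. First query the numbers

$$\phi_{hj}=\lfloor m\,\mathrm{frac}(n_h/Q^j)\rfloor\in\{0,\ldots,m-1\},\qquad h\in[m],\quad 1\le j<L.$$

This takes $O(L)$ queries, each involving one input. Set $A_0=\tau$, $A_L=0$, and

$$A_j=\Big\lfloor\frac{\tau}{Q^j}-\frac1m\sum_h\phi_{hj}\Big\rfloor\quad(1\le j<L),\qquad V_j=A_j-QA_{j+1}\quad(0\le j<L).$$

Telescoping gives $\sum_jQ^jV_j=\tau$, so $\sum_h\nu_h=V$ implies $\Sigma=\tau$. Conversely, let $\Sigma=\tau$. Each difference $\mathrm{frac}(n_h/Q^j)-\phi_{hj}/m$ lies in $[0,1/m)$. Hence, $A_j=\sum_h\lfloor n_h/Q^j\rfloor$ for all $j$, which gives $\sum_h\nu_h=V$.

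Reject if some $V_j$ lies outside $[0,mQ]$. Otherwise, query all inner products $\nu_h^{\mathrm T}\nu_{h'}$ and $\nu_h^{\mathrm T}V$. Each involves at most two inputs and is an integer in $[0,mLQ^2]$, so this takes $O(L)$ queries. The answers determine the squared Euclidean norm of $\sum_h\nu_h-V$. Accept exactly when it is zero.

(ii) This is the protocol of [13]. Let $d=\tau-\Sigma$ and $z=(n_1,\ldots,n_{m-1})$. The point $z$ does not depend on $n_m$, and $z+d\mathrm e_h$ does not depend on $n_h$. All $m$ points lie in $\{-(m-1)M,\ldots,M\}^{m-1}$. Query their colors in an optimal corner-free coloring of this cube. The colors agree exactly when $d=0$. ∎

**Theorem 2.** *Consider the active-passive multiagent system (2) on a connected, undirected graph under Assumption 1. Fix the network, the sensing sets, the weights, and a level $E>\overline\delta$, and let $R\to\infty$.*

*(i) If one agent senses every input, then $T^*(R,E)=O(1)$.*

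*(ii) If some two inputs are not jointly sensed, then $T^*(R,E)=\Theta(\log R)$.*

*(iii) In all remaining cases, $T^*(R,E)\to\infty$ and $T^*(R,E)=O(\sqrt{\log R})$. If, in addition, some three inputs are not jointly sensed, then $T^*(R,E)=\Omega((\log R)^{1/600})$.*

*Moreover, if every $m-1$ inputs are jointly sensed but all $m$ are not, then*

$$T^*(R,E)=\Theta\big(\log\chi_{m-1}(\lceil R\rceil)\big). \tag{12}$$

*Proof.* Take $E_0=\overline\delta$, so that the whole network is one core. Then $M=\Theta(R)$ and $P$ is independent of $R$. By Proposition 1 and (6), a sum test of depth $q$ gives $T^*=O(q+1)$. In case (i), a single query suffices. In case (ii), we read all digits. In case (iii), we use Lemma 6(i).

The lower bounds follow from Lemma 5. We take $k=1$ in case (ii). In case (iii), we take $k=m-1$ and $k=2$, respectively, and apply Lemma 1.

For (12), combine Lemma 5 for $k=m-1$ with Lemma 6(ii). By (1) and monotonicity, changing the argument of $\chi_{m-1}$ by a constant factor changes its logarithm by $O(1)$. This term is absorbed because $\chi_{m-1}(n)\to\infty$. ∎

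Our architecture keeps the states moving even when the inputs are constant. The next corollary shows that this cannot be avoided in general.

**Corollary 2.** *Suppose that no agent senses every input, and fix $E>0$. For all sufficiently large $R$, every filter with ultimate bound $E$ has a run with constant inputs and zero uncertainties in which the states do not converge.*

*Proof.* Suppose that all such runs converge, and take the inputs $c(z)$ of Lemma 5 with $k=m-1$. The limiting states lie in $[-E,E]$. Divide this interval into $\lfloor2E/\underline\delta\rfloor+1$ equal parts, each shorter than $\underline\delta$, and color $z$ by the parts containing the $N$ limits. The number of colors does not depend on $R$, so Lemma 1(i) gives a monochromatic corner for large $R$. Splice its runs as before. The uncertainties are eventually smaller than $\underline\delta$, and the states converge to points of $[-E,E]$. Since $|\epsilon(c^*)|\ge3E$, this contradicts the ultimate bound. ∎

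**Remark 2.** *With equal link bounds, Theorem 2 holds for every $E>E^*$. If no agent senses every input, then $E^*=\overline\delta$. Otherwise, the cores at level $E^*$ are the individual agents that sense every input, and one query suffices.*

**Remark 3.** *For $E_0=\overline\delta$, the proof of Proposition 1 only needs each query scope to be sensed by some agent at each sampling instant. The upper bounds in Theorem 2 therefore allow active and passive roles to switch arbitrarily, provided that the weights stay fixed, every input remains sensed, and the relevant overlap condition holds at those instants.*

**Remark 4.** *We do not determine the exact order in case (iii). By (12), doing so for three inputs is equivalent to finding the order of $\log\chi_2(n)$, which is a long-standing problem [13, 16, 18].*

## VI. Illustrative Example

The values below follow from the formulas above for large $R$. Consider 25 sensors on a $5\times5$ grid, similar to the orchard network of [4], with a link bound of 1 m. Suppose that they estimate one coordinate of a worker's position. If only the central sensor sees the worker, then $D=4$ and $E^*=15/16$ m. If only a corner sensor does, then $D=8$ and $E^*=255/256$ m.

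Next, let the sensors estimate the mean position of three workers, with no sensor seeing all three. Then $E^*=1$ m for every such sensing pattern. At any fixed level above 1 m, recovery takes time $\Theta(\log R)$ if each sensor sees at most one worker. If three sensors see the pairs $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, it takes time $\Theta(\log\chi_2(\lceil R\rceil))$, which is $O(\sqrt{\log R})$.

Finally, consider a chain of three agents with one input, sensed at one end. If the link bounds starting from that end are 1 m and 4 m, then $E^*=2$ m. In the opposite order, $E^*=2.25$ m. The poorer link costs more when it is next to the active agent.

## VII. Conclusion

For discrete-time active-passive systems that exchange only their states over uncertain links, we found the optimal ultimate error for large input ranges and classified the optimal recovery time by the overlap of the sensing sets. The lower bounds apply to all deterministic causal filters. The architecture that gives the upper bounds uses a common clock, exact local readings, and state excursions of order $R$ during recovery. The corresponding limits under actuator constraints or noisy input sensing are not settled here.
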